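# Defensive forecasting for efficient prediction with sparsely conflicting experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two second-guessing experts conflict when one would raise the learner's prediction and the other would lower it. Suppose that conflicts are confined to the edges of a known graph of maximum degree $\Delta$. We show that the regret under a perfectly mixable loss can then be kept to $O(\ln(\Delta+1))$, however many experts there are, by a deterministic strategy that runs in polynomial time for Lipschitz advice. This order is optimal for every graph. The main tool is an on-line algorithmic form of the Lovász local lemma.

## 1 Introduction

For an $\eta$-mixable loss function, the Aggregating Algorithm (AA) [2] guarantees
$$L_N\le\min_{k=1,\dots,K}L_N^k+\frac{\ln K}{\eta},\tag{1}$$
where $L_N$ and $L_N^k$ are the losses accumulated in $N$ steps by the learner and by the $k$th of $K$ experts. By Watkins's theorem [3], (1) with the best $\eta$ cannot be improved. Vovk [1] obtained (1) by defensive forecasting, for binary outcomes, and extended it to *second-guessing* experts, whose advice is a continuous function $\gamma_n^k(p)$ of the learner's prediction $p$. Chernov et al. [4] later showed that a fixed-point version of the AA does the same.

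Two ordinary experts who differ pull the learner in opposite directions whenever his prediction lies between theirs. Second-guessers need not do so. Two of them may both make only upward corrections, or they may correct the learner on different occasions and be *idle*, $\gamma_n^k(p)=p$, the rest of the time. We say that the experts *respect* a graph $G$ on $\{1,\dots,K\}$ if, for all $n$ and $p$,
$$\gamma_n^j(p)<p<\gamma_n^k(p)\quad\Longrightarrow\quad j\text{ and }k\text{ are adjacent in }G.$$
Can a computationally feasible learner pay for the conflicts of each expert, and not for the size of the pool?

The answer is yes. If $G$ is known and has maximum degree $\Delta\ge1$, our algorithm guarantees
$$L_N\le\min_{k=1,\dots,K}L_N^k+\frac{84\ln(\Delta+1)}{\eta}.\tag{2}$$
Under Lipschitz conditions, its $n$th step takes time polynomial in $K$ and $\ln n$, with an exponent independent of $\Delta$. For every $G$, the bound is within an absolute constant factor of what any strategy can achieve. For geometric conflict graphs we also attain the optimal leading constant; we leave open whether this can be done in polynomial time for all graphs. The AA, in contrast, can suffer regret $\ln K$ under log loss even when $G$ is a path.

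The closest setting in the literature is that of specialist experts [5], which can be modelled by letting a sleeping expert repeat the learner's prediction [6]. The general-purpose guarantees for specialists [5, 6, 7] rest on a prior over the whole pool, and so involve $\ln K$.

Replacing $K$ by $\Delta$ in a union bound is the task of the Lovász local lemma [8], and our notion of conflict resembles its lopsided form [9]. The usual algorithms for the lemma [10, 11, 12] are given the bad events in advance, and they postpone or redo choices. Our learner knows only the graph and can do neither. Two known procedures make irrevocable choices on the basis of conditional probabilities:

- Harvey, Srivastava, and Vondrák [13] use Shearer's independence polynomial. It is #P-hard to evaluate, and their algorithm takes subexponential time.
- Brandt et al. [14, 15] use a local rule. It needs probabilities below $2^{-\Delta}$, which corresponds to regret linear in $\Delta$.

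Our construction borrows the freezing of dangerous vertices from Beck [10] and well-separated witness sets from Beck and Alon [10, 11]. Its recursion on powers of the graph is akin to the bootstrapping of Fischer and Ghaffari [16].

The combinatorial core is in §2, and §3 turns it into a method of forecasting. We apply the method to the quadratic and log loss functions in §4, to all perfectly mixable binary games in §5, and to specialists with arbitrary outcomes in §6. The appendix contains the lower bounds, including one showing that knowledge of $G$ is essential.

## 2 Allocation on a graph

Fix a graph $G$ on $\{1,\dots,K\}$ with degrees at most $\Delta$, where $\Delta\ge1$, and put $D:=\Delta+1$. All distances and diameters refer to shortest paths in $G$. The ball $B(v,r)$ of radius $r$ around $v$ has at most $D^r$ elements. Running times count elementary operations on real numbers.

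The following game has two parameters: the *range* $r\in\{1,2,\dots\}$ and a number $\beta\ge1$.

**The allocation protocol**

> $S_0^k:=1$, $k=1,\dots,K$.
> FOR $n=1,2,\dots$:
>  Environment announces a non-empty set $A_n$ of diameter at most $r$.
>  Allocator announces a probability vector $(w_n^k)_{k\in A_n}$.
>  Environment announces $\mu_n^k\in(0,\beta]$, $k\in A_n$, with $\sum_k w_n^k\mu_n^k\le1$.
>  $S_n^k:=S_{n-1}^k\mu_n^k$ for $k\in A_n$, and $S_n^k:=S_{n-1}^k$ otherwise.
> END FOR.

A strategy for Allocator *has bound* $M$ if it ensures $S_n^k\le M$ for all $k$ and all $n\ge0$. The *proportional strategy*, $w_n^k\propto S_{n-1}^k$, never lets $\sum_kS_n^k$ increase. It therefore has bound $K$ for every range. The next lemma takes the tenth root of a bound while dividing the range only by five.

**Lemma 1.** *From a strategy with bound $M$ for range $5r$ one can construct a strategy with bound $\beta D^{20r}M^{1/10}$ for range $r$. Each step of the new strategy uses at most one step of the old one and $D^{O(r)}$ further operations.*

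**Proof.** Put $V:=D^{2r}$ and $\theta:=VM^{1/10}\ge1$. Allocator keeps:

- a main account $x_k$ for each vertex $k$;
- a set of *centres*, initially empty;
- a local account $y_{h,k}$ for each centre $h$ and each $k\in B(h,2r)$.

Every account starts from 1. A vertex is *frozen* if it is within distance $r$ of a centre. A step is *special* if the announced set $A$ contains a frozen vertex, and *ordinary* otherwise. At each step exactly one account of each $k\in A$ will be multiplied by $\mu^k$, so that
$$S^k=x_k\prod_{\text{centres }h\in B(k,2r)}y_{h,k}.\tag{3}$$

*Special steps.* Choose a centre $h$ within distance $r$ of an element of $A$. Then $A\subseteq B(h,2r)$. Announce $w^k\propto y_{h,k}$, and multiply $y_{h,k}$ by $\mu^k$ for $k\in A$. The sum $\sum_k y_{h,k}$ does not increase, so at all times
$$y_{h,k}\le V.\tag{4}$$

*Ordinary steps.* For each vertex $v$, let $\mathcal T_v$ consist of the empty set and all ten-element subsets of $B(v,2r)$ whose elements are at pairwise distances greater than $r$. Define
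$$\Phi_v:=\sum_{T\in\mathcal T_v}\prod_{j\in T}x_j>0.$$
Initially $\Phi_v=|\mathcal T_v|\le1+\binom V{10}\le V^{10}$. Allocator simulates a play of range $5r$, following the given strategy, in which the capital of $v$ is $\Phi_v/|\mathcal T_v|$.

On receiving $A$, he passes to the given strategy the set
$$A':=\{v: B(v,2r)\cap A\ne\emptyset\},$$
which has diameter at most $5r$, and obtains a probability vector $(W_v)_{v\in A'}$. For $v\in A'$ and $k\in A$ put
$$q_{v,k}:=\frac1{\Phi_v}\sum_{T\in\mathcal T_v:\,k\in T}\ \prod_{j\in T}x_j,
\qquad u_k:=\sum_{v\in A'}W_vq_{v,k}.$$
He announces $w^k\propto u_k$ (any $w$ if all $u_k$ vanish), and then multiplies $x_k$ by $\mu^k$ for $k\in A$.

Each $T\in\mathcal T_v$ has at most one element in $A$. Hence $\sum_{k\in A}q_{v,k}\le1$, and the update multiplies $\Phi_v$, $v\in A'$, by
$$\nu_v=1+\sum_{k\in A}q_{v,k}(\mu^k-1)\in(0,\beta].$$
The other $\Phi_v$ do not change. Moreover,
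$$\sum_{v\in A'}W_v\nu_v=1+\sum_{k\in A}u_k(\mu^k-1)\le1.$$
Thus $(\nu_v)$ is a legal move in the simulated play, and Allocator makes it. Special steps do not affect $\Phi_v$. Therefore, at all times,
$$\Phi_v\le MV^{10}=\theta^{10}.\tag{5}$$

*New centres.* If, after an ordinary step, $x_k>\theta$ for some $k\in A$, one such $k$ is made a centre. This freezes all of $A$.

It follows by induction that $x_k\le\theta$ for every unfrozen $k$. The main account of a frozen vertex never changes again, so $x_k\le\beta\theta$ for all $k$, and $x_h>\theta$ for every centre $h$. A new centre is always chosen among unfrozen vertices, so the centres are at pairwise distances greater than $r$.

If a ball $B(k,2r)$ contained ten centres, they would form an element of $\mathcal T_k$, giving $\Phi_k>\theta^{10}$ and contradicting (5). So the product in (3) has at most nine factors, and by (4),
$$S^k\le\beta\theta V^9=\beta D^{20r}M^{1/10}.$$
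All the computations concern a ball of radius $O(r)$ and its ten-element subsets, which gives the operation count. ∎

**Lemma 2.** *For every range $r$, Allocator has a strategy with bound $\beta^{10/9}D^{40r+1}$ that uses*
$$\exp\Bigl(O\bigl(r(\ln K)^{0.7}(\ln D)^{0.3}\bigr)\Bigr)\tag{6}$$
*operations per step.*

For fixed $r$ and $D\le K$, the quantity (6) is polynomial in $K$. It is $K^{o(1)}$ when $D=K^{o(1)}$.

**Proof.** Let $\ell\ge0$ be the least integer with $10^\ell\ge\ln K/\ln D$. Start from the proportional strategy for range $5^\ell r$ and apply Lemma 1 $\ell$ times. The logarithm of the resulting bound is
$$\sum_{i=0}^{\ell-1}10^{-i}\bigl(\ln\beta+20\cdot5^ir\ln D\bigr)+10^{-\ell}\ln K
\le\frac{10}9\ln\beta+40r\ln D+\ln D.$$

If $\ell=0$, then $K\le D$ and a step takes $O(K)$ operations, which is within (6). Otherwise, creating accounts only when they are first used, a step takes $D^{O(5^{\ell-1}r)}$ operations and table accesses. Since $\log_{10}5<0.7$, we have $5^{\ell-1}\le(\ln K/\ln D)^{0.7}$, and (6) follows. ∎

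## 3 Local defensive forecasting

We now let $K$ players bet against the same forecasts.

**The binary forecasting protocol with $K$ sceptics**

> $S_0^k:=1$, $k=1,\dots,K$.
> FOR $n=1,2,\dots$:
>  Each Sceptic $k$ announces a bet $f_n^k$.
>  Forecaster announces $p_n\in(0,1)$.
>  Reality announces $\omega_n\in\{0,1\}$.
>  $S_n^k:=S_{n-1}^kf_n^k(\omega_n,p_n)$, $k=1,\dots,K$.
> END FOR.

Here a *bet* $f$ is a pair of non-negative continuous functions, $f(0,\cdot)$ on $[0,1)$ and $f(1,\cdot)$ on $(0,1]$, such that
$$pf(1,p)+(1-p)f(0,p)\le1,\qquad p\in(0,1).\tag{7}$$
Each $S^k$ is thus a supermartingale. The Sceptics *respect* $G$ if, for all $n$ and $p\in(0,1)$, the inequalities $f_n^j(0,p)>1$ and $f_n^k(1,p)>1$ hold together only for adjacent $j$ and $k$.

Standard defensive forecasting ([1], Lemma 1, due to Levin and Takemura) keeps the sum of the $S^k$ from growing, which yields $S^k\le K$. The following lemma removes the dependence on $K$.

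**Lemma 3.** *If the Sceptics respect $G$, Forecaster has a deterministic strategy ensuring $S_N^k\le D^{84}$ for all $N$ and $k$.*

*Suppose also that all $f_n^k(0,\cdot)$ are $c$-Lipschitz on $[0,\frac12]$ and all $f_n^k(1,\cdot)$ are $c$-Lipschitz on $[\frac12,1]$, with $c\ge1$. Then step $n$ uses $O(t)$ evaluations of each bet and $O(t^2)$ steps of Allocator's strategy, where $t=\ln(2cn)$.*

**Proof.** Forecaster maintains a simulated play of the allocation protocol with $r=\beta=2$, in which Allocator follows Lemma 2. Its capitals $X^k$ never exceed $2^{10/9}D^{81}$.

Consider step $n$ and drop the index $n$. Put
$$\varepsilon:=(n+1)^{-2},\qquad g^k:=(1-\varepsilon)f^k+\varepsilon.$$
The $g^k$ are strictly positive bets, and $g^k>1$ exactly where $f^k>1$.

Say that an outcome $\omega$ is *covered at* $p$ if the simulated play can be prolonged, by zero or more legal steps, so that every $X^k$ is multiplied by at least $g^k(\omega,p)$. All prolongations start from the position reached at the beginning of step $n$. By (7) and continuity, $g^k(0,0)\le1$ and $g^k(1,1)\le1$. So 0 is covered at 0, and 1 is covered at 1.

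*Claim.* If $p\in(0,1)$ has $m$ binary digits, an outcome covered at $p$, together with its prolongation, can be found in at most $m$ steps of Allocator's strategy.

To prove the claim, put $A^\omega:=\{k:g^k(\omega,p)>1\}$. If some $A^\omega$ is empty, that $\omega$ is covered by the empty prolongation. Otherwise, since every element of $A^0$ is adjacent to every element of $A^1$, the set $A:=A^0\cup A^1$ has diameter at most 2. Define
$$z^k(s):=s\,g^k(1,p)+(1-s)\,g^k(0,p)>0,\qquad s\in[0,1].$$

Start from $s:=p$ and repeat the following move while $0<s<1$; it imitates bold play [17]. Give $A$ to Allocator, receive $w$, and put $\delta:=\min(s,1-s)$. The two vectors
$$\left(\frac{z^k(s-\delta)}{z^k(s)}\right)_{k\in A},\qquad
\left(\frac{z^k(s+\delta)}{z^k(s)}\right)_{k\in A}$$
are positive, and their average is $(1,\dots,1)$. So their entries are at most 2, and at least one of the vectors has $w$-mean at most 1. Play such a vector, and replace $s$ by the corresponding $s\pm\delta$.

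The new $s$ is $0$, $1$, $2s$, or $2s-1$, so after at most $m$ moves $s$ reaches some $\omega\in\{0,1\}$. For $k\in A$, the capital $X^k$ has been multiplied by $z^k(\omega)/z^k(p)\ge g^k(\omega,p)$, since $z^k(p)\le1$. For $k\notin A$, it has been multiplied by $1\ge g^k(\omega,p)$. This proves the claim.

Forecaster now bisects. He starts from $(p^0,p^1):=(0,1)$, finds an outcome $\omega$ covered at the midpoint, moves $p^\omega$ to the midpoint, and repeats. Throughout, $p^0<p^1$ and each $\omega$ is covered at $p^\omega$.

After the first halving the interval lies in $[0,\frac12]$ or in $[\frac12,1]$. Suppose the former; the other case is symmetric. He continues until
$$f^k(0,p^1)\le f^k(0,p^0)+\varepsilon\quad\text{for all }k.$$
This eventually happens by uniform continuity, and it takes $O(t)$ halvings in the Lipschitz case. He announces $p_n:=p^1$. For both outcomes and all $k$,
$$(1-\varepsilon)f^k(\omega,p_n)\le g^k(\omega,p^\omega).$$
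Once $\omega_n$ is known, he adopts the prolongation that covers $\omega_n$ at $p^{\omega_n}$.

After $N$ steps,
$$X^k\ge S_N^k\prod_{n=1}^N\bigl(1-(n+1)^{-2}\bigr)\ge\frac{S_N^k}2.$$
Hence $S_N^k\le2^{19/9}D^{81}\le D^{84}$, as $D\ge2$. ∎

The set $A$, and with it Allocator's response, depends on $p$ discontinuously. This does no harm because the two outcomes are accounted for at two different forecasts. Only the bets have to be continuous.

## 4 Algorithm competitive with sparsely conflicting second-guessers: quadratic and log loss functions

The protocol is that of [1], with the restriction on conflicts added.

**Prediction with second-guessers respecting $G$**

> $L_0:=0$ and $L_0^k:=0$, $k=1,\dots,K$.
> FOR $n=1,2,\dots$:
>  The experts announce continuous $\gamma_n^1,\dots,\gamma_n^K:[0,1]\to[0,1]$ respecting $G$.
>  Learner announces $p_n\in[0,1]$.
>  Reality announces $\omega_n\in\{0,1\}$.
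>  $L_n:=L_{n-1}+\lambda(\omega_n,p_n)$.
>  $L_n^k:=L_{n-1}^k+\lambda(\omega_n,\gamma_n^k(p_n))$, $k=1,\dots,K$.
> END FOR.

The quadratic loss is $\lambda(\omega,p)=(p-\omega)^2$. The log loss is given by $\lambda(1,p)=-\ln p$ and $\lambda(0,p)=-\ln(1-p)$.

**Theorem 1.** *Learner has deterministic strategies guaranteeing, for all $N$ and $k$,*
$$L_N\le L_N^k+42\ln(\Delta+1)\quad\text{under quadratic loss},$$
$$L_N\le L_N^k+84\ln(\Delta+1)\quad\text{under log loss}.$$
*If the advice is $c$-Lipschitz, $c\ge1$, step $n$ takes $O(\ln(2cn))$ evaluations of each $\gamma_n^k$ and $K^{O(1)}\ln^2(2cn)$ operations.*

**Proof.** Take $\eta:=2$ for quadratic loss and $\eta:=1$ for log loss, and put
$$f_n^k(\omega,p):=\exp\Bigl(\eta\bigl(\lambda(\omega,p)-\lambda(\omega,\gamma_n^k(p))\bigr)\Bigr).\tag{8}$$
For quadratic loss, (7) follows from the inequality
$$p\,e^{\eta(\lambda(1,p)-\lambda(1,g))}+(1-p)\,e^{\eta(\lambda(0,p)-\lambda(0,g))}\le1,
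\qquad p,g\in[0,1],\tag{9}$$
which is Lemma 2 of [1]. For log loss, the two functions in (8) are $(1-\gamma_n^k(p))/(1-p)$ and $\gamma_n^k(p)/p$, and (7) is an equality.

In both cases $f_n^j(0,p)>1$ implies $\gamma_n^j(p)<p$, and $f_n^k(1,p)>1$ implies $\gamma_n^k(p)>p$. So the Sceptics respect $G$. Their bets are $O(c)$-Lipschitz on the required intervals when the advice is $c$-Lipschitz. Since $S_N^k=e^{\eta(L_N-L_N^k)}$, the theorem follows from Lemmas 2 and 3. ∎

No choice of prior gives the AA such a guarantee. Under log loss its fixed-point form [4] solves $p=\sum_kw_k\gamma^k(p)$, where $w_k=\pi_ke^{L-L^k}$ is the posterior for a positive prior $\pi$. Let adjacent experts $j$ and $k$ say 1 and 0, let the others be idle, and let the outcome be 1. Then $p=w_j/(w_j+w_k)$, and the whole weight of $k$ passes to $j$. If $G$ is connected, such transfers along a spanning tree bring all the weight to the expert with the smallest prior. The regret against that expert is then at least $\ln K$.

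## 5 Algorithm competitive with sparsely conflicting second-guessers: perfectly mixable loss functions

Let the game be a standard $\eta$-mixable game in the sense of [1], §5. We need two facts from there. First, $\lambda:\{0,1\}\times[0,1]\to\mathbb R$ is continuous and proper, meaning that $g=p$ minimizes $p\lambda(1,g)+(1-p)\lambda(0,g)$. Second, (9) holds ([1], Lemma 4).

The protocol is the same as in §4. We state the result in a form that allows experts to be grouped; groups of size one give (2).

**Theorem 2.** *Let the experts be divided into groups of size at most $s$, each group being joined by edges of $G$ to at most $\Delta'$ other groups, where $\Delta'\ge1$. In a standard $\eta$-mixable game, and under log loss with $\eta=1$, Learner can guarantee*
$$L_N\le L_N^k+\frac{\ln s+84\ln(\Delta'+1)}\eta$$
*for all $N$ and $k$. For log loss, or for a fixed Lipschitz $\lambda$, the running time is as in Theorem 1.*

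**Proof.** We first check that a real-valued proper loss is monotone. For $p<q$, the affine function
$$u\mapsto u\bigl(\lambda(1,p)-\lambda(1,q)\bigr)+(1-u)\bigl(\lambda(0,p)-\lambda(0,q)\bigr)$$
is non-positive at $p$ and non-negative at $q$. It is therefore non-positive at 0 and non-negative at 1. Thus $\lambda(0,\cdot)$ is non-decreasing and $\lambda(1,\cdot)$ is non-increasing. As in Theorem 1, the functions (8) are bets respecting $G$.

Introduce one Sceptic for each group, whose capital is the mean of $e^{\eta(L_N-L_N^k)}$ over the group. His bet is the average of the members' bets, weighted by their current capitals (or the constant 1 if these all vanish). It can exceed 1 only where some member's bet does. So these Sceptics respect the graph of the groups, and Lemma 3 gives
$$e^{\eta(L_N-L_N^k)}\le s(\Delta'+1)^{84}.$$
Averaging does not increase Lipschitz constants, so the time bound carries over. ∎

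For example, let the experts be attached to points of $\mathbb R^d$, and let $G$ join those at distance at most 1. Group them by the cubes of a grid of side $d^{-1/2}$. Each group is a clique, so $s\le\Delta+1$, while $\Delta'$ is bounded in terms of $d$. The regret is then $(\ln(\Delta+1)+O_d(1))/\eta$. With the best $\eta$, Theorem 4 shows that the leading constant is optimal as $\Delta\to\infty$.

## 6 Algorithm competitive with specialists: arbitrary outcomes

Now let $\lambda:\Omega\times\Gamma\to[0,1]$, for any outcome space $\Omega$ and decision space $\Gamma$. The game is $\eta$-mixable if, for any finitely many decisions $\gamma^k$ and any probability vector $w$, some $\gamma\in\Gamma$ satisfies
$$e^{-\eta\lambda(\omega,\gamma)}\ge\sum_kw^ke^{-\eta\lambda(\omega,\gamma^k)}
\quad\text{for all }\omega\in\Omega.\tag{10}$$

**Prediction with specialists on $G$**

> $R_0^k:=0$, $k=1,\dots,K$.
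> FOR $n=1,2,\dots$:
>  The experts in a non-empty clique $A_n$ of $G$ wake up and announce $\gamma_n^k\in\Gamma$.
>  Learner announces $\gamma_n\in\Gamma$.
>  Reality announces $\omega_n\in\Omega$.
>  $R_n^k:=R_{n-1}^k+\lambda(\omega_n,\gamma_n)-\lambda(\omega_n,\gamma_n^k)$ for $k\in A_n$, and $R_n^k:=R_{n-1}^k$ otherwise.
> END FOR.

**Theorem 3.** *Learner can guarantee the following for all $N$ and $k$.*

*(a) If the game is $\eta$-mixable, $R_N^k\le41\ln(\Delta+1)/\eta+10/9$.*

*(b) If $\Gamma$ is convex, $\lambda$ is convex in the decision, and each expert wakes up at most $m$ times, with $m$ known, then $R_N^k\le13\sqrt{m\ln(\Delta+1)}$.*

*Each step takes one merging of the advice and the number of operations in (6) with $r=1$.*

**Proof.** Take the weights $w_n$ from Lemma 2 with $r=1$, and write $\rho_n^k:=R_n^k-R_{n-1}^k$.

For (a), choose $\gamma_n$ by (10). Then $\mu_n^k:=e^{\eta\rho_n^k}$ is a legal move with $\beta=e^\eta$, and $S_N^k=e^{\eta R_N^k}$.

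For (b), put $\kappa:=\sqrt{42\ln D/m}$. If $\kappa>\frac12$, the trivial bound $R_N^k\le m$ suffices. Otherwise announce $\gamma_n:=\sum_kw_n^k\gamma_n^k$ and put $\mu_n^k:=1+\kappa\rho_n^k$, as in [18]. By convexity this move is legal with $\beta=\frac32$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$,
$$\kappa R_N^k-\kappa^2m\le\ln S_N^k\le\tfrac{10}9\ln\tfrac32+41\ln D\le42\ln D.$$
Hence $R_N^k\le2\sqrt{42m\ln D}\le13\sqrt{m\ln D}$. ∎

For the corresponding guarantees with $\ln K$, see [5, 6] in case (a) and [7] in case (b).

## Appendix: Watkins's theorem on a graph

Consider any of the games of §§4–5. Let $\eta^*$ be the largest $\eta$ for which it is $\eta$-mixable, and suppose $\eta^*<\infty$. It is 2 for quadratic loss and 1 for log loss. We use Watkins's theorem in the following form ([1], Theorem 4): *if a strategy guarantees $L_N\le L_N^k+a$ for all $N$ against each of $K$ ordinary experts, then $a\ge\ln K/\eta^*$.*

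The next lemma gives a weighted version, by the device of repeated merging used in the proof of that theorem.

**Lemma 4.** *If a strategy guarantees regret at most $u\ge0$ against the first of two ordinary experts and at most $v\ge0$ against the second, then $e^{-\eta^*u}+e^{-\eta^*v}\le1$.*

**Proof.** Run a copy of the strategy at each internal node of a complete binary tree of depth $m$, treating the node's two children as its experts. Against each of the $\binom mi$ leaves reached by $i$ left turns, the root has regret at most $iu+(m-i)v$. Place free experts at these leaves and fill the other leaves arbitrarily. Watkins's theorem gives
$$\binom mi e^{-\eta^*(iu+(m-i)v)}\le1.$$
Summing over $i$ yields $(e^{-\eta^*u}+e^{-\eta^*v})^m\le m+1$. Now let $m\to\infty$. ∎

**Theorem 4.** *(a) Let $G$ have maximum degree $\Delta\ge1$. If a strategy guarantees $L_N\le L_N^k+a$ for all $N$ and $k$ whenever the experts respect $G$, then*
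$$\eta^*a\,e^{\eta^*a}\ge\Delta.$$
*In particular, $\eta^*a\ge\frac12\ln(\Delta+1)$, and $\eta^*a\ge\ln\Delta-\ln\ln\Delta$ for $\Delta\ge3$.*

*(b) Let $K=2^\Delta$. If a single strategy gives this guarantee for all graphs of maximum degree at most $\Delta$, then $\eta^*a\ge\Delta\ln2$.*

**Proof.** In both parts $a\ge0$, since the experts may all be idle.

(a) Let $h$ be a vertex with neighbours $k_1,\dots,k_\Delta$. For $0\le i\le\Delta$, consider the finite plays of the strategy that respect $G$, have $L_N^h<\infty$, and in which $k_{i+1},\dots,k_\Delta$ are always idle. Let $b_i$ be the supremum of $L_N-L_N^h$ over these plays. Then
$$0\le b_0\le\dots\le b_\Delta\le a.$$

Fix $i\ge1$ and $\varepsilon>0$, and take a play that attains $b_{i-1}$ to within $\varepsilon$. At its end, Learner and $k_i$ have the same finite loss. Continue it with $h$ and $k_i$ acting as ordinary experts and all others idle; this respects $G$. The continuation is a strategy for two experts, with regret at most $b_i-b_{i-1}+\varepsilon$ against $h$ and at most $a$ against $k_i$. By Lemma 4,
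$$e^{-\eta^*a}\le1-e^{-\eta^*(b_i-b_{i-1}+\varepsilon)}\le\eta^*(b_i-b_{i-1}+\varepsilon).$$

Summing over $i$ and letting $\varepsilon\to0$ gives $xe^x\ge\Delta$ for $x:=\eta^*a$. The first consequence follows from $e^{2x}-1\ge xe^x$. The second follows because $y:=\ln\Delta-\ln\ln\Delta$ satisfies $ye^y\le\Delta$ when $\Delta\ge3$.

(b) Hold a knockout tournament of $\Delta$ rounds, one match at a time. In a match the two contestants act as ordinary experts and all others are idle. By Watkins's theorem with $K=2$, the match can be played so that Learner's regret within it exceeds $\ln2/\eta^*-\varepsilon$ against one contestant. That contestant advances.

Each expert meets at most $\Delta$ others, so the guarantee applies. In particular, Learner's loss stays finite, since the winner of each match has finite loss. The regret against the champion exceeds $\Delta(\ln2/\eta^*-\varepsilon)$, and $\varepsilon>0$ is arbitrary. ∎

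## References

[1] V. Vovk. Defensive forecasting for optimal prediction with expert advice. arXiv:0708.1503, 2007.

[2] V. Vovk. Aggregating strategies. *COLT*, 1990.

[3] V. Vovk. Derandomizing stochastic prediction strategies. *Machine Learning* 35, 1999.

[4] A. Chernov, Y. Kalnishkan, F. Zhdanov, V. Vovk. Supermartingales in prediction with expert advice. arXiv:1003.2218, 2010.

[5] Y. Freund, R. Schapire, Y. Singer, M. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.

[6] A. Chernov, V. Vovk. Prediction with expert evaluators' advice. arXiv:0902.4127, 2009.

[7] A. Blum, T. Lykouris. Advancing subgroup fairness via sleeping experts. arXiv:1909.08375, 2019.

[8] P. Erdős, L. Lovász. Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*, 1975.

[9] P. Erdős, J. Spencer. Lopsided Lovász local lemma and Latin transversals. *Discrete Applied Mathematics* 30, 1991.

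[10] J. Beck. An algorithmic approach to the Lovász local lemma I. *Random Structures and Algorithms* 2, 1991.

[11] N. Alon. A parallel algorithmic version of the local lemma. *Random Structures and Algorithms* 2, 1991.

[12] R. Moser, G. Tardos. A constructive proof of the general Lovász local lemma. *Journal of the ACM* 57, 2010.

[13] N. Harvey, P. Srivastava, J. Vondrák. Computing the independence polynomial: from the tree threshold down to the roots. arXiv:1608.02282, 2016.

[14] S. Brandt, Y. Maus, J. Uitto. A sharp threshold phenomenon for the distributed complexity of the Lovász local lemma. *PODC*, 2019.

[15] S. Brandt, C. Grunau, V. Rozhoň. Generalizing the sharp threshold phenomenon for the distributed complexity of the Lovász local lemma. arXiv:2006.04625, 2020.

[16] M. Fischer, M. Ghaffari. Sublogarithmic distributed algorithms for Lovász local lemma, and the complexity hierarchy. *DISC*, 2017.

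[17] L. Dubins, L. Savage. *How to Gamble If You Must*. McGraw-Hill, 1965.

[18] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning* 66, 2007.
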